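# Average-Case Optimal Risk Minimization Beyond Quadratics via Delayed Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of matrix-vector products are needed to minimize a regularized empirical risk on high-dimensional random data. The loss is smooth and convex, the regularizer is strongly convex, and the data matrix is rotationally invariant with a general spectrum. The existing theory of average-case optimal methods covers quadratic objectives. Beyond quadratics, we show that the smallest squared distance to the minimizer after $t$ rounds is $\theta^{t+o(t)}$, and we express $\theta$ through the orthogonal polynomials of the spectrum. The lower bound solves a nonlinear renewal equation. It holds for all adaptive randomized algorithms, even with $o(d)$ products per round in dimension $d$. A message passing algorithm with $O(t)$ products in round $t$ matches the exponent. When the labels are independent of the data, it matches the lower bound exactly for every $t$.

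## 1 Introduction

We study the cost of computing

$$\hat x=\arg\min_{x\in\mathbb R^d}\mathcal L(x),\qquad \mathcal L(x)=\sum_{i=1}^n\ell\big((Ax)_i,y_i\big)+\sum_{j=1}^d\rho(x_j),\tag{1}$$

when the data matrix $A\in\mathbb R^{n\times d}$ is accessed through products with $A$ and $A^{\mathsf T}$. Here $y$ is the label vector, $\ell$ is a convex loss and $\rho$ is a strongly convex regularizer. Examples include ridge regression, the elastic net, and regularized logistic and Huber regression.

Worst-case bounds for such problems depend on smoothness and convexity constants [NY83, OX21, XD26], and are attained on specially constructed instances. Pedregosa and Scieur [PS20] asked instead for the optimal method on a random instance. For quadratics they found it through the orthogonal polynomials of the spectrum. Its asymptotic rate is that of Polyak momentum, and for a positive density on an interval it depends only on the endpoints [SP20]. Average-case rates of standard methods are obtained in [PPMP20, CGP+22].

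This theory rests on writing the error as a polynomial in a fixed Hessian, which is impossible for a general $\ell$ or $\rho$. The extension beyond quadratics is left open in [PS20, Section 8], and logistic regression is treated only numerically in [PS20, PPMP20].

**Main contributions.** We find the optimal average-case rate for (1) when $A$ is rotationally invariant and $n,d\to\infty$ proportionally. Theorem 1 has three parts.

- No algorithm with $t$ rounds of $o(d)$ products has error below an explicit number $\mathsf{err}_t$. There is no span, smoothness or separability condition on the algorithm.
- If the labels are independent of $A$, an explicit iteration attains $\mathsf{err}_t$ for every $t$.
- For labels from a generalized linear model with an unknown signal, the optimal number of rounds for error $\epsilon$ is $(1+o(1))\log(1/\epsilon)/\log(1/\theta)$, with $\theta$ given in (11).

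In contrast with the quadratic case, the shape of the spectral density enters the formula for the rate (Section 4).

**Proof idea.** The minimizer solves a fixed-point equation that alternates an entrywise map with a rational function of $A$. We expand the rational function in orthogonal polynomials. The term of degree $k$, applied to a newly queried direction, is a Gaussian vector that no algorithm can see until $k$ rounds later. The unseen variance therefore obeys a renewal inequality with delays $k=1,2,\dots$. Our algorithm adds each term as soon as it becomes available.

**Optimization error vs. estimation error.** Approximate message passing (AMP) minimizes the error in estimating the *signal*, within classes of Lipschitz first-order methods. This is known for i.i.d. designs [CMW20, MW22], and for spiked matrices with rotationally invariant noise when a whole matrix function may be applied in one step [DLM24]. Our target is the *minimizer* $\hat x$, which depends on all of $A$. We also charge for the degree of each matrix function, and this is the source of the delays.

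**Other related work.** The fixed-point form of (1) that we use comes from orthogonal and vector AMP [MP17, RSF19, SRF16]. It has been used to find the limiting law of $\hat x$ [GAK23, LS23, TYR26]; see [ZJVM26] for optimal estimation in this model. Our iteration belongs to the family of AMP algorithms with memory, which avoid matrix inversion [Fan22, Tak21, LHK22, VKM22, LM24]. Its conditional-expectation updates resemble those in [Mon19].

For quadratic and eigenvalue problems, query lower bounds based on rotational invariance appear in [SER18, BHSW20], and [CDL+23] reduces adaptive algorithms to block Krylov methods. We use the same invariance, and Bolthausen's conditioning and contraction arguments [Bol14]. We handle the labels by treating the signal as a first, hidden query, a device from [VKM22].

## 2 Preliminaries

**Notation and definitions.** We call the summands of $\mathbb R^d\oplus\mathbb R^n$ *side 1* and *side 2*, and read side indices modulo 2. From now on $v_1,v_2$ are the two components of $v$. We use the normalized inner product $\langle v,v'\rangle=v^{\mathsf T}v'/d$ and its norm. Set

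$$Sv=(A^{\mathsf T}v_2,\;Av_1),\qquad Jv=(-A^{\mathsf T}v_2,\;Av_1).\tag{2}$$

A pair of scalars or functions acts side by side and entrywise. On side 2, functions take the label as an extra argument, which we usually suppress. A function $\varphi(v^1,\dots,v^l,y)$ is *admissible* if it is continuous, Lipschitz in $(v^1,\dots,v^l)$ uniformly in $y$, and $|\varphi(0,y)|\le C(1+|y|)$.

For random variables representing an entry on side $a$, we put $\langle V,V'\rangle=\omega_a\mathbb E\{VV'\}$. Here $\omega_1=1$ and $\omega_2=\delta=\lim n/d\in(0,\infty)$. The symbol $o_P(1)$ refers to $d\to\infty$.

**Rotationally invariant data.** Let $A=O^{\mathsf T}\Lambda Q$, with $O,Q$ independent Haar orthogonal matrices and $\Lambda$ rectangular diagonal. The singular values are at most $C_0$, and their empirical law converges to a law with infinite support.

Let $\mu_1,\mu_2$ be the symmetric laws under which $\lambda^2$ has the limiting eigenvalue distribution of $A^{\mathsf T}A$ and $AA^{\mathsf T}$, respectively. Then $\lambda^2\mu_1=\delta\lambda^2\mu_2$. Let $(p_{a,k})_{k\ge0}$ be the orthonormal polynomials of $\mu_a$. Since $p_{a,k}$ has the parity of $k$, the matrix $p_{a,k}(S)$ maps side $a$ to side $a+k$.

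The labels are $y=q(Ax^*,\varepsilon)$, entrywise. The empirical laws of $x^*$ and $\varepsilon$ converge in Wasserstein-2 distance to those of $X_*$ and $\bar\varepsilon$. Let $Z_*\sim\mathcal N(0,\mathbb EX_*^2\int\lambda^2d\mu_2)$ be independent of $\bar\varepsilon$, and let $Y=q(Z_*,\bar\varepsilon)$. The function $q$ has at most linear growth and is almost surely continuous at $(Z_*,\bar\varepsilon)$. Since $Ax^*$ has a uniformly random direction, the empirical law of $(Ax^*,y)$ converges in probability to that of $(Z_*,Y)$ in the same distance. We write

$$(x_1^*,x_2^*)=(x^*,Ax^*),\qquad (X_1^*,X_2^*)=(X_*,Z_*),\qquad (Y_1,Y_2)=(0,Y).$$

We treat $\Lambda,x^*,\varepsilon$ as deterministic. Random choices independent of $(O,Q)$, including Gaussian $A$, are covered by conditioning.

**Loss and regularizer.** Write $\ell'$ for the derivative in the first argument.

**(A1)** The function $\rho:\mathbb R\to(-\infty,\infty]$ is closed and $\kappa$-strongly convex, with more than one point in its domain. Each $\ell(\cdot,y)$ is convex and differentiable, and $\ell'$ is admissible. With positive probability, $\ell(\cdot,Y)$ is not affine.

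**(A2)** There are no constants $c,c'$ with $\ell'(cZ_*,Y)=c'Z_*$ almost surely. Either $x^*=0$, or $X_*$ is not constant and $Z_*$ is not a function of $Y$.

Condition (A2) rules out degenerate label models. For non-constant $X_*$, it holds for logistic regression, and for square or Huber loss with Gaussian label noise.

Let $F_1$ be the derivative of the convex conjugate of $\rho$, and let $F_2=\ell'$. Both are nondecreasing and $L$-Lipschitz for some $L$. The optimality condition for (1) is

$$w=F(Jw),\qquad w=\big(\hat x,\ \ell'(A\hat x,y)\big).\tag{3}$$

**Algorithms.** In each *round*, an algorithm chooses $o(d)$ vectors and receives their products with $A$ or $A^{\mathsf T}$. Its choices and its output are arbitrary measurable functions of $y$, a random seed, and the answers from earlier rounds. A gradient evaluation takes two rounds.

## 3 Delayed Message Passing

**The minimizer as a fixed point.** For $\beta\in[0,L]^2$, put $\zeta=\beta_1\beta_2$ and

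$$\begin{gathered}h_a=\int\frac{d\mu_a}{1+\zeta\lambda^2},\qquad \alpha_a=\frac{\beta_{a+1}}{h_a}\int\frac{\lambda^2\,d\mu_a}{1+\zeta\lambda^2},\qquad m_a=\beta_ah_a,\\ b_a(\lambda)=\frac{\alpha_a-\beta_{a+1}\lambda^2-(-1)^a\lambda/h_{a+1}}{h_a(1+\zeta\lambda^2)}.\end{gathered}\tag{4}$$

Then $\alpha_am_a=1-h_a$ and $\int b_a\,d\mu_a=0$. Expand $b_a=\sum_{k\ge1}b_{a,k}p_{a,k}$ in $L^2(\mu_a)$, and define

$$Bv=\sum_a b_a(S)v_a,\qquad B_kv=\sum_a b_{a,k}\,p_{a,k}(S)v_a,\qquad \pi_{a,k}=b_{a-k,k}^2 .$$

A short computation (Appendix A.1) shows that, for all $u,r$,

$$r=Bu\iff r=(J+\alpha)(u+mr).\tag{5}$$

Let $g_a(r)$ be the unique solution $w$ of $w=F_a(r-\alpha_aw)$, and put $\phi_a(r)=g_a(r)-m_ar$. Both functions are admissible, and the difference quotients of $g_a$ lie in $[0,L/(1+\alpha_aL)]$. With $w$ as in (3), set $r=(J+\alpha)w$ and $u=w-mr$. Then

$$u=\phi(r),\qquad r=Bu,\qquad \hat x=g_1(r_1).\tag{6}$$

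We choose $\beta$, together with scalars $\nu_a\in\mathbb R$ and $\xi_a\ge0$, from a reparametrization of the stationary equations of vector AMP. Decompose

$$\nu_1b_1+\nu_2\lambda b_2=c_1+c_2\lambda+f_1+f_2,$$

where $f_1$ is even, $f_2$ is odd, and both are orthogonal to affine functions in $L^2(\mu_1)$. Set

$$\sigma_a^2=\mathbb EX_*^2\int f_a^2\,d\mu_1+\sum_{k\ge1}\pi_{a,k}\,\xi_{a-k}^2,\qquad R_a=c_aX_a^*+\sigma_aN_a .$$

Here $N_a$ is centered Gaussian, has $\|N_a\|=1$, and is independent of $(X_a^*,Y_a)$. The equations are

$$\mathbb E\,g_a'(R_a)=m_a,\qquad \phi_a(R_a)-\nu_aX_a^*\perp X_a^*,\qquad \|\phi_a(R_a)-\nu_aX_a^*\|=\xi_a .\tag{7}$$

If $x^*=0$, we take $\nu=0$.

**Lemma 3.1.** *Under (A1)–(A2), the system (7) has a solution with $\beta_a>0$ and $\sigma_a>0$ for $a=1,2$.*

The proof is in Appendix A.2. We fix any such solution.

**Algorithm.** Starting from $r^0=0$, compute for $t\ge0$

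$$r^t=\sum_{k=1}^tB_ku^{t-k},\qquad u_a^t=\mathbb E_{N_a}\,\phi_a\big(r_a^t+\sqrt{\tau_{a,t}}\,N_a\big),\qquad x^t=u_1^t+m_1r_1^t .\tag{8}$$

The numbers $\tau_{a,t}$ are defined in (10). The term of degree $k$ acts on the message computed $k$ rounds earlier. By the three-term recurrence, round $t$ needs $2t$ products, all of which can be made in parallel.

**State evolution.** For $\tau\in[0,\sigma_a^2]$, split $\sigma_aN_a=\sqrt{\sigma_a^2-\tau}\,N'+\sqrt\tau\,N''$ with $N',N''$ independent copies of $N_a$. Let $H_{a,j}$ be the squared norm of the $j$-th Hermite component of $\phi_a(R_a)$ in $N_a$. Define

$$\mathcal E_a(\tau)=\big\|\phi_a(R_a)-\mathbb E\{\phi_a(R_a)\mid X_a^*,Y_a,N'\}\big\|^2=\sum_{j\ge1}H_{a,j}\big[1-(1-\tau/\sigma_a^2)^j\big],\tag{9}$$

and extend $\mathcal E_a$ as a constant beyond $\sigma_a^2$. This function is continuous, nondecreasing and at most $\xi_a^2$. Its slope at zero is

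$$\chi_a=\sigma_a^{-2}\sum_jjH_{a,j}=\operatorname{Var}\big(g_a'(R_a)\big).$$

Set $e_{a,t}=\xi_a^2$ for $t<0$. For $t\ge0$, let

$$\tau_{a,t}=\sum_{k\ge1}\pi_{a,k}\,e_{a-k,\,t-k},\qquad e_{a,t}=\mathcal E_a(\tau_{a,t}),\qquad \mathsf{err}_t=e_{1,t}+m_1^2\tau_{1,t}.\tag{10}$$

Finally, define a $2\times2$ matrix $M(z)$ and the rate $\theta$ by

$$M(z)_{aa'}=\sum_{k\ge1:\ a-k\equiv a'}\pi_{a,k}z^k,\qquad \frac1\theta=\sup\big\{z\ge1:\ M(z)\text{ is finite and }\operatorname{spr}\big(\operatorname{diag}(\chi)M(z)\big)<1\big\},\tag{11}$$

where $\operatorname{spr}$ is the spectral radius.

**Main result.** We have $\chi_1=\chi_2=0$ exactly when $\rho$ and $\ell(\cdot,Y)$ are quadratics with deterministic curvature. Otherwise we call the problem *non-quadratic*.

**Theorem 1.** *Consider the model of Section 2 under (A1)–(A2).*

*(a) For every $t\ge0$, the output $x$ of any $t$-round algorithm satisfies $\|x-\hat x\|^2\ge\mathsf{err}_t-o_P(1)$. This holds even if the algorithm knows $\Lambda$, $x^*$ and $\varepsilon$.*

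*(b) If $x^*=0$, the iteration (8) satisfies $\|x^t-\hat x\|^2=\mathsf{err}_t+o_P(1)$ for every $t\ge0$.*

*(c) Suppose the problem is non-quadratic. Then $0<\theta<1$ and $\mathsf{err}_t^{1/t}\to\theta$. For every $\theta'>\theta$, there are a constant $C$ and an algorithm with at most $2t+C$ products in round $t$ whose iterates satisfy*

$$\|x^t-\hat x\|^2\le C(\theta')^t+o_P(1)\qquad\text{for every }t.$$

*The algorithm uses only products and entrywise admissible functions. It requires no knowledge of $\Lambda,x^*,\varepsilon$ beyond their limiting laws.*

Section 5 outlines the argument, and Appendices A–C contain the proof.

**Number of rounds and objective value.** By (a) and (c), the least number of rounds that gives error at most $\epsilon$ with high probability is $(1+o(1))\log(1/\epsilon)/\log(1/\theta)$ as $\epsilon\to0$. The same holds for the gap $(\mathcal L(x)-\mathcal L(\hat x))/d$. Indeed, the gap is at least $\frac\kappa2\|x-\hat x\|^2$, and one proximal gradient step from $x$ makes it at most $C\|x-\hat x\|^2$.

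**Scope.** The limit $d\to\infty$ is taken before $t\to\infty$. The theorem optimizes the number of rounds, and does not determine the least total number of products. When $x^*\ne0$, we prove sharpness of the exponent, but not of $\mathsf{err}_t$ at each $t$. As in [PS20], the optimal algorithm is tuned to the law of the instance.

## 4 Examples

The calculations for this section are in Appendix D.

**Ridge regression.** For square loss, $\rho(x)=\kappa x^2/2$ and $x^*=0$, the recursion (10) gives

$$\mathsf{err}_t=\delta\,\mathbb EY^2\min_{\deg P\le t}\int\Big(\frac{\lambda}{\kappa+\lambda^2}-P(\lambda)\Big)^2d\mu_2 .$$

This is the polynomial approximation problem familiar from the quadratic theory.

**One non-quadratic term.** Suppose that only $\chi_a$ is nonzero. The case $a=1$ includes the elastic net, and $a=2$ includes ridge-regularized logistic regression. Then $\theta$ is the positive root of

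$$\frac{\chi_a}{m_a^2h_a^2}\sum_{j\ge1}\Big(\int\frac{p_{a,2j}\,d\mu_a}{1+\zeta\lambda^2}\Big)^2\theta^{-2j}=1,\tag{12}$$

whenever this equation has one.

**Gaussian data.** For i.i.d. $\mathcal N(0,1/d)$ entries,

$$\theta^2=\delta\;\mathbb E\{g_1'(R_1)^2\}\;\mathbb E\{g_2'(R_2)^2\}.\tag{13}$$

**Impact of the spectral density.** Let $\delta=1$, and let $\mu_1=\mu_2$ have recurrence coefficients $(\sqrt c,1,1,\dots)$ with $0<c\le2$. All these laws have support $[-2,2]$. The value $c=1$ corresponds to Gaussian data, and $c=2$ to the arcsine law. With one non-quadratic term,

$$\theta^2=\theta_0^2\Big(1+c\,\frac{\chi_a}{m_a^2}\Big),\qquad \theta_0=\frac{\sqrt{1+4\zeta}-1}{\sqrt{1+4\zeta}+1}.\tag{14}$$

The factor $\theta_0^2$ is the rate of Polyak momentum for the Hessian $I+\zeta A^{\mathsf T}A$. The second factor is the cost of non-constant curvature, and it involves the shape parameter $c$ directly.

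## 5 Proof Sketch of Theorem 1

Any algorithm generates an increasing sequence of subspaces on which $S$ is known. These grow by directions that the algorithm chooses, which we call *roots*, and by directions that the oracle returns. Lemma B.1 shows that the returned directions behave like independent Gaussian vectors. It also shows that, for a root $v$ chosen at stage $s$, the vector $p_{a,k}(S)v$ is returned at stage $s+k$ and is asymptotically orthogonal to everything known earlier.

**Idea of the proof.** We continue the given algorithm until it has nearly solved (1). Up to multiples of the signal, $u$ is then a sum of roots and $r$ is a sum of returned directions. The equation $r=Bu$ gives the first relation in (10) as a lower bound on the unknown part of $r$. The equation $u=\phi(r)$ gives the second as a lower bound on the unknown part of $u$. When $x^*=0$, the messages in (8) are conditional expectations of $u$, and both bounds are equalities.

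With an unknown signal, the errors can correlate with $x^*$ and $Ax^*$, which breaks the orthogonality between different delays. We make these correlations negligible using finitely many vectors computed in advance. The errors then satisfy the linearization of (10), up to an arbitrarily small loss.

## A The Limiting Problem

### A.1 A Hilbert Space Model

On each side, take a probability space generated by one variable ($X_*$ on side 1, $\bar\varepsilon$ on side 2) and an independent sequence of i.i.d. standard Gaussians. Let $\mathcal H_a$ be its $L^2$ space, with the inner product of Section 2, and let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$. Let $\mathcal G_a^+$ be the closed span of the Gaussians and $\mathcal R_a^+$ its orthogonal complement. Both are separable and infinite-dimensional.

Split $\mathcal G_a^+$ into infinite-dimensional orthogonal summands indexed by $k\ge1$. Choose a unitary $I_k$ from $\mathcal R_{a-k}^+$ onto the $k$-th summand, and let $I_0$ be the identity. The map $p_{a,k}\otimes V\mapsto I_kV$ identifies $\bigoplus_aL^2(\mu_a)\otimes\mathcal R_a^+$ with $\mathcal H$.

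Define $S$ on $\mathcal H$ as multiplication by $\lambda$. It is self-adjoint, exchanges the sides, and has norm at most $C_0$. Define $J,B,B_k$ from $S$ as before. Put $Z_*=SX_*$ and $Y=q(Z_*,\bar\varepsilon)$; these have the law specified in Section 2.

Let $\mathcal T=\operatorname{span}(X_*,Z_*)$, $\mathcal R=\mathcal R^+\ominus\operatorname{span}(X_*)$ and $\mathcal G=\mathcal G^+\ominus\operatorname{span}(Z_*)$. Then $\mathcal H=\mathcal T\oplus\mathcal R\oplus\mathcal G$, and the following hold.

- **(H1)** $\mathcal G_a$ is a centered Gaussian space independent of $(X_a^*,Y_a)$.
- **(H2)** For $V,V'\in\mathcal R^+$ and continuous $f$, we have $\langle f(S)V,V'\rangle=\sum_a\langle V_a,V_a'\rangle\int f\,d\mu_a$.
- **(H3)** $p_{a,k}(S)\mathcal R_a\subset\mathcal G$ for $k\ge1$, and $p_{1,k}(S)X_*\in\mathcal G$ for $k\ge2$.
- **(H4)** If $G^1,\dots,G^l\in\mathcal G_a$, the projection of $\varphi(X_a^*,G^1,\dots,G^l)$ on $\mathcal G$ lies in the span of the $G^j$.

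The first three follow from the construction. For (H4), an element of $\mathcal G_a$ orthogonal to all $G^j$ is independent of the arguments of $\varphi$.

*Proof of (5), in finite dimension and in $\mathcal H$.* We have $1-m(J+\alpha)=h(1-\beta J)$ and $(\beta J)^2=-\zeta S^2$. Hence $u=w-m(J+\alpha)w$ has the unique solution

$$w=(1+\beta J)(1+\zeta S^2)^{-1}h^{-1}u.$$

The right side of (5) holds exactly when $r=(J+\alpha)w$ for this $w$. On side $a$, we have $(J+\alpha)(1+\beta J)=\alpha_a-\beta_{a+1}S^2+J/h_{a+1}$, because $1+\alpha\beta=1/h$. Thus $(J+\alpha)w=Bu$. ∎

Given $(\nu,\xi)$, let $\mathcal M$ be the set of $U\in\mathcal H$ such that each $U_a-\nu_aX_a^*$ lies in $\mathcal R$ and has norm $\xi_a$. By (H2)–(H3),

$$U\in\mathcal M\quad\Longrightarrow\quad (BU)_a-c_aX_a^*\ \text{lies in }\mathcal G\text{ and has norm }\sigma_a .\tag{15}$$

### A.2 Proof of Lemma 3.1

Let $\beta\in[0,L]^2$, and let $\vartheta=(\nu,\xi)$ satisfy $\xi\ge0$ and $|\vartheta|\le K$. These determine $(c,\sigma)$ and the law of $R_a$ continuously. We define an update as follows.

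- Compute $\vartheta'$ from the last two equations of (7), and project it radially onto the ball of radius $K$.
- If $\sigma_a>0$, put $m_a'=\mathbb Eg_a'(R_a)$ and $\beta_a'=m_a'/(1-\alpha_am_a')\in[0,L]$.
- If $\sigma_a=0$, allow every $\beta_a'\in[0,L]$.

By Stein's lemma, $m_a'=\langle g_a(R_a),N_a\rangle/\sigma_a$, which is continuous where $\sigma_a>0$. The update thus has convex values and a closed graph, and Kakutani's theorem gives a fixed point. There, $m_a'=m_a$ whenever $\sigma_a>0$, and $\vartheta=\iota\vartheta'$ for some $\iota\in(0,1]$.

We bound $|\vartheta|$ independently of $K$. Take $U\in\mathcal M$, and put $R=BU$, $W=U+mR$ and $V=R-\alpha W$. By (5), $V=JW$. Hence

$$\langle W,V\rangle=0,\qquad \|V\|\le C_0\|W\|.$$

By (15), (H4) and Stein's lemma, $U'=\iota\phi(R)$ also lies in $\mathcal M$. Since $R\in\mathcal T\oplus\mathcal G$, the pairs $(U_a',R_a)$ and $(U_a,R_a)$ have the same Gram matrix. So both displayed relations also hold for $W'=U'+mR$ and $V'=R-\alpha W'$.

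Now $W'=\tilde g(R)$, where $\tilde g_a(r)=\iota g_a(r)+(1-\iota)m_ar$ has difference quotients in $[0,L/(1+\alpha_aL)]$. Let $W^0=\tilde g(0)$, whose norm is at most $\|F(0)\|$. The bound on the quotients gives

$$\|W'-W^0\|^2\le L\,\langle W'-W^0,\;V'+\alpha W^0\rangle\le C(1+\|W'\|).$$

Thus $W'$, $R$, $U'$ and $\vartheta$ are bounded independently of $K$. For large $K$, this forces $\iota=1$.

It remains to prove positivity. If $\xi_2=0$, then $g_2(R_2)=m_2R_2+\nu_2Z_*$ almost surely. By continuity, this remains true with $N_2$ replaced by zero. Then $\ell'(cZ_*,Y)=c'Z_*$ for some $c,c'$, contrary to (A2). So $\xi_2>0$.

Since $b_{2,1}\ne0$, it follows that $\sigma_1>0$. The function $g_1$ is nondecreasing and non-constant, so $m_1>0$ and $\beta_1>0$. The even part of $b_2$ is then nonzero, which gives $\sigma_2>0$. Finally, $g_2$ is non-constant with positive probability, so $\beta_2>0$. ∎

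### A.3 The Limiting Minimizer

**Lemma A.1.** *There is $U\in\mathcal M$ such that $U=\phi(R)$ for $R=BU$. Moreover, $\operatorname{spr}(\operatorname{diag}(\chi)M(1))<1$.*

*Proof.* For $V\in\mathcal R$, we have $BV\in\mathcal G$. By (5), $J(V+mBV)=hBV-\alpha V$. Skew-symmetry of $J$ therefore gives

$$\sum_am_ah_a\|(BV)_a\|^2=\sum_a\alpha_a\|V_a\|^2 .\tag{16}$$

Since $0\le\alpha_ag_a'<1$ and $m_a>0$, we have $\alpha_a\mathbb E\{g_a'(R_a)^2\}<m_a$. Equivalently, $\alpha_a\chi_a<m_ah_a$. Taking $V$ on side $a'$ in (16) gives $\sum_a\alpha_a\chi_aM(1)_{aa'}<\alpha_{a'}$. As $\alpha_a>0$, this proves the spectral radius bound.

By (7), (15) and (H4), the map $U\mapsto\phi(BU)$ sends the closed set $\mathcal M$ into itself. Take $U,U'\in\mathcal M$, and let $\varrho$ be the correlation between the Gaussian parts of $(BU)_a$ and $(BU')_a$. Since $1-\varrho^j\le j(1-\varrho)$,

$$\|\phi_a((BU)_a)-\phi_a((BU')_a)\|^2=2\sum_jH_{a,j}(1-\varrho^j)\le\chi_a\|(B(U-U'))_a\|^2 .$$

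By (16), the map is a strict contraction for the norm $(\sum_a\alpha_a\|V_a\|^2)^{1/2}$. ∎

From now on, $U,R$ denote this fixed point, and $W=U+mR$. Then $W=F(JW)$.

## B State Evolution for Adaptive Queries

### B.1 Explorations

The subspaces below are direct sums of one subspace on each side. An *exploration* is a sequence of random subspaces with

$$\mathsf K_{-1}=\operatorname{span}(x^*),\qquad \mathsf K_s\supset\mathsf K_s^-:=\mathsf K_{s-1}+S\mathsf K_{s-1}\quad(s\ge0),$$

such that $\dim\mathsf K_s=o(d)$ for each $s$ and $\mathsf K_s$ is $\mathcal F_s$-measurable. Here $\mathcal F_s$ is generated by independent randomness and the restrictions of $S$ to $\mathsf K_{-1},\dots,\mathsf K_{s-1}$. Put $\mathsf K_{-1}^-=\{0\}$ and

$$\mathsf R_s=\mathsf K_s\ominus\mathsf K_s^-,\qquad \mathsf G_s=\mathsf K_s^-\ominus\mathsf K_{s-1}.$$

These spaces are mutually orthogonal, and $\mathsf G_0=\operatorname{span}(Ax^*)$. An interval subscript denotes a direct sum over that interval. Let $P_s$ be the projection on $\mathsf K_s$.

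The labels are $\mathcal F_0$-measurable. A $t$-round algorithm therefore defines an exploration: put the queries of round $s+1$ in $\mathsf K_s$, and the output in $\mathsf K_t$. At stages with nothing to add, take $\mathsf K_s=\mathsf K_s^-$.

**Lemma B.1.** *Fix $T$. The following hold for random vectors of norm $O_P(1)$ in the stated subspaces, with arbitrary dependence on $A$.*

*(i) For $v,v'\in\mathsf R_{[-1,T]}$ and continuous $f$,*

$$\langle f(S)v,v'\rangle=\sum_a\langle v_a,v_a'\rangle\int f\,d\mu_a+o_P(1).$$

*(ii) For $v\in\mathsf R_s$ on side $a$ and $k\ge1$, the vector $p_{a,k}(S)v$ is within $o_P(1)$ of $\mathsf G_{s+k}$.*

*(iii) Let $s\ge0$. Let $v$ be a finite tuple in $\mathsf K_s$ and $\gamma$ a finite tuple in $\mathsf G_{[s+1,T]}$, all on side $a$. Let $G$ be centered Gaussian with the Gram matrix of $\gamma$, and let $\tilde\gamma$ have i.i.d. rows distributed as $G$. For admissible $\varphi$,*

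$$\|\varphi(v,\gamma)\|^2=\mathbb E_{\tilde\gamma}\|\varphi(v,\tilde\gamma)\|^2+o_P(1).$$

*(iv) For $\gamma$ in $\mathsf G_{[1,T]}$ on side $a$, we have $\|\varphi(x_a^*,\gamma)\|^2=\|\varphi(X_a^*,G)\|^2+o_P(1)$, with $G$ as in (iii) and independent of $(X_a^*,Y_a)$.*

By polarization, (iii) and (iv) also hold for inner products.

*Proof.* Let $\mathbb O_s$ be the group of side-preserving orthogonal maps that fix $\mathsf K_s^-$ pointwise. We claim that, given $\mathcal F_s$, the law of $S$ is invariant under conjugation by $\mathbb O_s$. For $s=-1$, this is the model assumption.

Assume the claim at $s-1$, and condition on $\mathcal F_{s-1}$. We may replace $S$ by $\Theta S\Theta^{\mathsf T}$, where $\Theta$ is an independent Haar element of the subgroup fixing $\mathsf K_{s-1}$. The new observation is then $\Theta S|_{\mathsf K_{s-1}}$. Given $S$ and this observation, $\Theta$ is uniform on a coset of the stabilizer of the observation, which is $\mathbb O_s$. This proves the claim. It also shows that, given $\mathcal F_{s-1}$ and its dimension, each side of $\mathsf G_s$ is a uniformly random subspace orthogonal to $\mathsf K_{s-1}$.

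(i) By bilinearity and symmetry, it suffices to take $v\in\mathsf R_s$ and $v'\in\mathsf K_s$. Condition on $\mathcal F_s$. By the claim, we may study $\langle f(S)\Theta v,\Theta v'\rangle$, with $\Theta$ Haar on the identity component of $\mathbb O_s$. For fixed $S$ and fixed unit vectors $v,v'$, this is a Lipschitz function of $\Theta$. Its mean is

$$\sum_a\langle v_a,v_a'\rangle\,\frac{\operatorname{tr}(\Pi_af(S))}{\operatorname{tr}\Pi_a},$$

where $\Pi_a$ projects on the complement of $\mathsf K_s^-$ in side $a$. The ratio tends to $\int f\,d\mu_a$, since $\dim\mathsf K_s^-=o(d)$. By concentration on special orthogonal groups, a deviation of size $\epsilon$ has probability at most $2e^{-c\epsilon^2d}$. A union bound over nets of size $e^{o(d)}$ makes the estimate uniform in $v,v'$.

(ii) The vector lies in $\mathsf K_{s+k}^-$. By induction, $\mathsf K_{s+k-1}$ is the sum of the spaces $p_{a',l}(S)(\mathsf R_j)_{a'}$ with $j+l<s+k$. By (i), the map

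$$(v^{j,a',l})\longmapsto\sum_{j+l\le s+k}\ \sum_{a'}p_{a',l}(S)\,v^{j,a',l},\qquad v^{j,a',l}\in(\mathsf R_j)_{a'},$$

is an isometry up to $o_P(1)$, uniformly on the unit ball. Hence the projection of our vector on $\mathsf K_{s+k-1}$ is $o_P(1)$.

(iii) Side $a$ of $\mathsf G_j$ is uniformly random. Using fresh randomness, which we add to $\mathcal F_j$, we can therefore construct a standard Gaussian matrix $\Gamma_j$ with $o(d)$ columns such that:

- $\Gamma_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
- side $a$ of $\mathsf G_j$ lies in the range of $(1-P_{j-1})\Gamma_j$.

Then $\Gamma=[\Gamma_{s+1},\dots,\Gamma_T]$ is standard Gaussian and independent of $\mathcal F_s$. Also $\|P_{j-1}\Gamma_j\|_{\rm op}=o_P(\sqrt d)$, and $\Gamma^{\mathsf T}\Gamma/(\omega_ad)\to I$ in operator norm. So $\gamma=\Gamma E+o_P(1)$ for a coefficient matrix $E$ of norm $O_P(1)$.

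Condition on $\mathcal F_s$. For fixed bounded $(v,E)$, the norm $\|\varphi(v,\Gamma E)\|$ is $O(d^{-1/2})$-Lipschitz in $\Gamma$. For large $d$, it is thus within $\epsilon$ of its root mean square, except with probability $2e^{-c\epsilon^2d}$. On the event $\|\Gamma\|_{\rm op}\le C\sqrt d$, both quantities are Lipschitz in $(v,E)$. This pair ranges over a ball of dimension $o(d)$, so a net gives uniformity. Finally, the root mean square is uniformly continuous in the covariance $E^{\mathsf T}E$.

(iv) Apply (iii) with $s=0$, and use the Wasserstein-2 convergence of $x_a^*$ and the labels. By equicontinuity, the convergence is uniform over bounded covariance matrices. ∎

### B.2 Programs

A *program vector* is obtained from $x^*$ and the zero vectors by finitely many multiplications by $S$ and applications of admissible functions, none depending on $d$ (cf. [Yan20]). Its *counterpart* is the result of the same operations in $\mathcal H$.

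**Proposition B.2.** *Inner products of program vectors converge in probability to those of their counterparts. Moreover, given finitely many program vectors, any exploration can be continued from stage $t$ to a finite stage $T$ so that the following holds. Each of these vectors is a sum of three program vectors, whose counterparts are its counterpart's components in $\mathcal T,\mathcal R,\mathcal G$. These three are within $o_P(1)$ of $\operatorname{span}(x_1^*,x_2^*)$, $\mathsf R_{[0,T]}$ and $\mathsf G_{[1,T]}$, respectively.*

*Proof.* We rewrite the program using a list of one-sided vectors $v^1,v^2,\dots$ with counterparts $V^j\in\mathcal R$. Call the vectors $p_{1,k}(S)x^*$ for $k\ge2$, and $p_{a,k}(S)v^j$ for $k\ge1$, *descendants*; here $a$ is the side of $v^j$. We maintain two properties.

- Every vector computed so far is a fixed linear combination of $x_1^*,x_2^*$, the $v^j$ and descendants.
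- Each $v^j$ is an admissible function of $x_a^*$ and finitely many descendants of $x^*,v^1,\dots,v^{j-1}$.

Multiplication by $S$ preserves them, by the three-term recurrence. Applying an admissible function produces an admissible function of $x_a^*$ and descendants. By (H3)–(H4), subtracting a fixed linear combination of these arguments leaves a vector with counterpart in $\mathcal R$. We append it to the list.

Continue the exploration by adding each $v^j$ once it is measurable, say at stage $s_j$. Its descendant of degree $k$ is measurable at stage $s_j+k$. Choose $T$ beyond the stages of all vectors and descendants used.

We show by induction that each $v^j$ is within $o_P(1)$ of $\mathsf R_{[0,T]}$, and that the Gram matrix of the list converges to that of the $V^j$. Suppose this holds before index $j$. By Lemma B.1(i)–(ii) and (H2), the earlier descendants are within $o_P(1)$ of $\mathsf G_{[1,T]}$ and have the correct limiting Gram matrix. Part (iv) then gives the correct limits for the inner products of $v^j$ with $x_a^*,v^1,\dots,v^j$. In particular, $\langle v^j,x_a^*\rangle\to0$.

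Let $\gamma'$ be any unit vector in $\mathsf G_{[1,T]}$ on side $a$. By (iv), $\langle v^j,\gamma'\rangle$ equals, up to $o_P(1)$, a continuous function of the joint Gram matrix of $\gamma'$ and the earlier descendants. This function vanishes when the descendants' block takes its limiting value. Indeed, the Gaussian representing $\gamma'$ is then a linear combination of the descendants' counterparts plus an independent centered variable, and $V^j\perp\mathcal G$.

Thus $v^j\in\mathsf K_T$ is asymptotically orthogonal to $x_a^*$ and to $\mathsf G_{[1,T]}$, which completes the induction. Both claims now follow by linearity. ∎

Consider the proximal gradient map $x\mapsto\operatorname{prox}_{\eta\rho}(x-\eta S\ell'(Sx))$ with $\eta=1/(LC_0^2)$. It contracts by the factor $1/(1+\eta\kappa)$, both on $\mathbb R^d$ and on $\mathcal H_1$. Its fixed points are $\hat x$ and $W_1$, and its iterates from zero are program vectors. We obtain:

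**(P)** For every $\epsilon>0$, the vectors $w,u,r$ in (3) and (6) are within $\epsilon+o_P(1)$ of program vectors whose counterparts are within $\epsilon$ of $W,U,R$. These programs do not use $x^*$.

In particular, $\|v-\hat x\|\to\|V-W_1\|$ in probability for every program vector $v$ with counterpart $V$.

## C Proof of Theorem 1

### C.1 Proof of Part (a)

Take the exploration defined by the algorithm. For $0\le s\le t$, set

$$\hat e_{a,s}=\|(1-P_s)u_a\|^2,\qquad \hat\tau_{a,s}=\|(1-P_s)r_a\|^2 ,$$

and put $\hat e_{a,s}=\xi_a^2$ for $s<0$. These quantities do not depend on how the exploration continues after stage $t$.

Fix $\epsilon>0$. We write $\approx$ for equality up to $o_P(1)$ and a deterministic error that vanishes as $\epsilon\to0$. By (P), Proposition B.2, Lemma A.1 and (15), there is a continuation in which

$$u_a\approx\nu_ax_a^*+\sum_{j=0}^Tv_a^j,\qquad r_a\approx c_ax_a^*+\sum_{j=1}^T\gamma_a^j ,\tag{17}$$

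with $v^j\in\mathsf R_j$, $\gamma^j\in\mathsf G_j$, $\sum_j\|v_a^j\|^2\approx\xi_a^2$ and $\sum_j\|\gamma_a^j\|^2\approx\sigma_a^2$. Hence

$$\hat e_{a,s}\approx\sum_{j>s}\|v_a^j\|^2\quad(s\le t),\qquad \hat\tau_{a,s}\approx\sum_{j>s}\|\gamma_a^j\|^2\quad(0\le s\le t).$$

*The linear step.* Fix $k_0$, and consider the vector on side $a$

$$\psi=\sum_{k=1}^{k_0}\ \sum_{j>s-k}B_kv_{a-k}^j .$$

Each term is within $o_P(1)$ of $\mathsf G_{j+k}$ with $j+k>s$, by Lemma B.1(ii). So $P_s\psi=o_P(1)$.

Insert (17) into $r=Bu$, and apply Lemma B.1(i). The signal contributes a function of $S$ applied to $x^*\in\mathsf R_{-1}$, which is asymptotically orthogonal to $\psi$. For the remaining terms, orthonormality of the polynomials gives

$$\langle\psi,r_a\rangle\approx\|\psi\|^2\approx\sum_{k=1}^{k_0}\pi_{a,k}\,\hat e_{a-k,s-k}.$$

Now use $\hat\tau_{a,s}\ge2\langle\psi,(1-P_s)r_a\rangle-\|\psi\|^2$. The weights $\pi_{a,k}$ are summable, and $\hat e_{a,s}\le\xi_a^2+o_P(1)$. Letting $\epsilon\to0$ and $k_0\to\infty$ yields

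$$\hat\tau_{a,s}\ge\sum_{k\ge1}\pi_{a,k}\,\hat e_{a-k,s-k}-o_P(1).\tag{18}$$

*The nonlinear step.* Let $\varphi$ be $\phi_a$ or $g_a$. Write $r_a\approx r'+\gamma$, where

$$r'=c_ax_a^*+\sum_{j\le s}\gamma_a^j\in\mathsf K_s,\qquad \gamma=\sum_{j>s}\gamma_a^j .$$

Let $D_\tau(x)$ be the standard deviation of $\varphi(x+\sqrt\tau N_a)$, with the label held fixed. Apply Lemma B.1(iii) to $v=(P_s\varphi(r_a),r')$ and $\gamma$. In each entry, the mean squared distance to a constant is at least the variance. Therefore

$$\|P_s\varphi(r_a)-\varphi(r'+\gamma)\|^2\ge\|D_\tau(r')\|^2-o_P(1),\qquad \tau=\|\gamma\|^2\approx\hat\tau_{a,s}.$$

The function $D_\tau$ is admissible, and it is Lipschitz in $\sqrt\tau$. We may thus apply Lemma B.1(iv) on a finite grid of values of $\tau$, and pass to the random value. The Gaussian part of $r'$ has squared norm $\approx\sigma_a^2-\tau$. For $\varphi=\phi_a$, definition (9) gives $\|D_\tau(r')\|^2\approx\mathcal E_a(\tau)$.

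For $\varphi=g_a$, we get $\mathcal E_a(\tau)+m_a^2\tau$ instead. The cross term vanishes by Stein's lemma, since $\mathbb E\phi_a'(R_a)=0$. Letting $\epsilon\to0$ and using (6),

$$\hat e_{a,s}\ge\mathcal E_a(\hat\tau_{a,s})-o_P(1),\qquad \|(1-P_t)\hat x\|^2\ge\mathcal E_1(\hat\tau_{1,t})+m_1^2\hat\tau_{1,t}-o_P(1).\tag{19}$$

Each $\mathcal E_a$ is continuous and nondecreasing. Induction on $s$ in (18)–(19) therefore gives $\hat\tau_{a,s}\ge\tau_{a,s}-o_P(1)$ and $\hat e_{a,s}\ge e_{a,s}-o_P(1)$. The output lies in $\mathsf K_t$, so the second inequality in (19) proves (a). ∎

### C.2 Proof of Part (b)

Here $\mathcal T=\{0\}$ and $U\in\mathcal R$. Let $U^t,R^t$ be the counterparts of the iterates (8), with $U^t=0$ for $t<0$. We prove by induction that

$$U^t\in\mathcal R,\qquad U_a-U_a^t\perp U_a^t,\qquad \|U_a-U_a^t\|^2=e_{a,t}.$$

This is clear for $t<0$. Assume it before time $t$. Then

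$$R-R^t=\sum_{k\ge1}B_k(U-U^{t-k}).$$

By (H2), $R_a-R_a^t$ is orthogonal to $R_a^t$ and has squared norm $\tau_{a,t}$. By (H3), both vectors lie in $\mathcal G$. So $R_a-R_a^t$ is independent of $(R_a^t,Y_a)$, and (8) says that

$$U_a^t=\mathbb E\{U_a\mid R_a^t,Y_a\}.$$

This gives the second and third assertions. It also gives $\langle U_a^t,R_a^t\rangle=\langle U_a,R_a^t\rangle=0$, so the first follows from (H4).

Finally, $W_1-U_1^t-m_1R_1^t$ is the sum of $U_1-U_1^t\in\mathcal R$ and $m_1(R_1-R_1^t)\in\mathcal G$. Its squared norm is $\mathsf{err}_t$, and (P) concludes the proof. ∎

### C.3 Proof of Part (c): The Algorithm

Each $b_a$ is analytic near $[-C_0,C_0]$, so its coefficients decay geometrically. Thus $M$ is finite and continuous near $z=1$. Lemma A.1 then gives $\theta<1$.

We first describe what can be computed without $x^*$. Starting from $\mathcal W_0=\{0\}$, define increasing linear spaces as follows.

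- Side $a$ of $\mathcal U_t$ consists of those admissible functions of finitely many elements of $(\mathcal W_t)_a$ that lie in $\mathcal T\oplus\mathcal R$.
- $\mathcal W_t$ is spanned by the vectors $p_{a,k}(S)V$ with $V\in(\mathcal U_s)_a$ and $1\le k\le t-s$.

Each element of $\mathcal U_t$ or $\mathcal W_t$ is the counterpart of a $t$-round program that does not use $x^*$. By (H3), $\mathcal W_t\subset\mathcal T\oplus\mathcal G$. Let $\overline{\mathcal U}$ and $\overline{\mathcal W}$ be the closures of the unions over $t$.

**Lemma C.1.** *We have $R\in\overline{\mathcal W}$ and $U\in\overline{\mathcal U}$.*

*Proof.* By (H4), any admissible function of elements of $\mathcal W_t$ falls in $\mathcal U_t$ after subtracting a linear combination of those elements. So $\bigcup_t(\mathcal U_t+\mathcal W_t)$ is closed under admissible functions. It is closed under $S$ by the three-term recurrence. By (P), $R_a$ is therefore measurable with respect to $(Y_a,\overline{\mathcal W}_a)$.

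The component of $R_a$ orthogonal to $\overline{\mathcal W}_a+\mathcal T_a$ lies in $\mathcal G_a$. It is independent of $(X_a^*,Y_a,\overline{\mathcal W}_a)$ and is also a function of them, so it vanishes.

Suppose that $R_a\notin\overline{\mathcal W}_a$. Then $X_a^*\notin\overline{\mathcal W}_a$, and $X_a^*$ is measurable with respect to $(Y_a,\overline{\mathcal W}_a)$. Write the projection of $X_a^*$ on $\overline{\mathcal W}_a$ as $V=cX_a^*+G$, with $G\in\mathcal G_a$. The orthogonal complement of $V$ in $\overline{\mathcal W}_a$ is orthogonal to $X_a^*$ and $G$. It is hence independent of $(X_a^*,Y_a,G)$, and so $X_a^*$ is a function of $(Y_a,V)$.

Either $V=0$, or $G\ne0$ and $V$ has an everywhere positive density given $(X_a^*,Y_a)$. In both cases, the law of $X_a^*$ given $(Y_a,V)$ is equivalent to its law given $Y_a$. Thus $X_a^*$ is a nonzero function of $Y_a$, contrary to (A2). This proves $R\in\overline{\mathcal W}$.

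Now let $\bar R\to R_a$ within $\bigcup_t(\mathcal W_t)_a$. By (H4), some $\phi_a(\bar R)-c\bar R$ lies in $\bigcup_t\mathcal U_t$. Since $U_a\perp\mathcal G$ and $\sigma_a>0$, we have $c\to0$. Hence $U_a\in\overline{\mathcal U}$. ∎

**Lemma C.2.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $\bar R\in\mathcal T_a\oplus\mathcal G_a$ and $D=\bar R-R_a$. Suppose that*

$$\|D\|\le\eta,\qquad |\langle D,R_a\rangle|\le\eta\|D\|,\qquad |\langle D,X_a^*\rangle|\le\eta\|D\| .$$

*Then, for some scalar $c$, the vector $V=\phi_a(\bar R)-c\bar R$ lies in $\mathcal T\oplus\mathcal R$ and satisfies $\|V-U_a\|^2\le(\chi_a+\epsilon)\|D\|^2$.*

*Proof.* Assume $\varsigma=\|D\|>0$, and let $o(\cdot)$ refer to $\eta\to0$. The projection of $D$ on $\operatorname{span}(X_a^*,R_a)$ is $o(\varsigma)$. So $D=\varsigma N'+o(\varsigma)$, where $N'\in\mathcal G_a$ is a unit vector independent of $(R_a,X_a^*,Y_a)$.

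The joint law of $(R_a,Y_a,N')$ does not depend on $D$. Given $Y_a$, the variable $R_a$ has a density, so the Lipschitz function $\phi_a$ is almost surely differentiable at $R_a$. Dominated convergence gives, in norm,

$$\phi_a(\bar R)-U_a=\varsigma\,\phi_a'(R_a)N'+o(\varsigma).$$

The vector $\phi_a'(R_a)N'$ has squared norm $\chi_a$. It is orthogonal to $N'$ because $\mathbb E\phi_a'(R_a)=0$, and to the rest of $\mathcal G$ by independence. So the projection of $\phi_a(\bar R)$ on $\mathcal G$ is $o(\varsigma)$.

By (H4), this projection is $c$ times that of $\bar R$, which has norm at least $\sigma_a-\eta$. Hence $c=o(\varsigma)$, and the claim follows. ∎

*Construction.* Fix $\theta'\in(\theta,1)$ and a small $\epsilon>0$, and take $\eta$ from Lemma C.2. By Lemma C.1, we can choose $t_0$ and finite-dimensional spaces $\mathcal W_a^0\subset(\mathcal W_{t_0})_a$ and $\mathcal U_a^0\subset(\mathcal U_{t_0})_a$ such that:

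- $R_a$ and the projection of $X_a^*$ on $\overline{\mathcal W}$ are within $\eta$ of $\mathcal W_a^0$;
- the projection of $Z_*$ on $\overline{\mathcal U}$ is within $\epsilon$ of $\mathcal U_2^0$.

The first $t_0$ rounds compute bases of these spaces. For $t<t_0$, put $U^t=0$ and output zero. For $t\ge t_0$, proceed as follows.

1. Let $R_a^t$ be the projection of $R_a$ on the span of $\mathcal W_a^0$ and $\big(\sum_{k=1}^{t-t_0}B_kU^{t-k}\big)_a$.
2. Let $V_a^t=\phi_a(R_a^t)-cR_a^t$ be the vector given by Lemma C.2.
3. Let $U_a^t$ be the projection of $U_a$ on the span of $\mathcal U_a^0$ and $V_a^t$.
4. Output $U_1^t+m_1R_1^t$.

Each projection is a linear combination with deterministic coefficients. Using the same coefficients in finite dimension defines an algorithm with at most $2t+C$ products in round $t$. By induction, $R^t\in\mathcal W_t$ and $U^t\in\mathcal U_t$.

Lemma C.2 applies in step 2 for the following reason. The vector $R_a^t-R_a$ has norm at most $\eta$, lies in $\overline{\mathcal W}$, and is orthogonal to $\mathcal W_a^0$. The two inner product bounds then follow from the choice of $\mathcal W_a^0$.

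*Error analysis.* Put $\Delta^t=U-U^t$, $\bar e_{a,t}=\|\Delta_a^t\|^2$ and $\bar\tau_{a,t}=\|R_a-R_a^t\|^2$. For $t\ge t_0$, the vector $\Delta_2^t$ lies in $\overline{\mathcal U}$ and is orthogonal to $\mathcal U_2^0$. Together with Lemma C.2, this gives

$$\bar e_{a,t}\le(\chi_a+\epsilon)\,\bar\tau_{a,t},\qquad |\langle\Delta_2^t,Z_*\rangle|\le\epsilon\|\Delta_2^t\|\qquad(t\ge t_0).\tag{20}$$

For continuous $f$, property (H2) gives

$$\|f(S)Z_*\|^2=\mathbb EX_*^2\int\lambda^2f^2\,d\mu_1\le C\int f^2\,d\mu_2 .\tag{21}$$

Hence $R=\sum_kB_kU$ converges in $\mathcal H$, and step 1 implies $\bar\tau_{a,t}\le\|(\sum_{k\ge1}B_k\Delta^{t-k})_a\|^2$.

Split each $\Delta^{t-k}$ into a vector of $\mathcal R^+$ and a multiple of $Z_*$. Apply (H2) to the first parts and (21) to the second. This gives

$$\bar\tau_{a,t}^{1/2}\le\Big(\sum_k\pi_{a,k}\,\bar e_{a-k,t-k}\Big)^{1/2}+C\Big(\sum_k\pi_{a,k}\,\langle\Delta_{a-k}^{t-k},Z_*\rangle^2\Big)^{1/2}.$$

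Square this using $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^2$, and insert (20). With $C$ independent of $\epsilon$,

$$\bar\tau_{a,t}\le(1+C\epsilon)\sum_{k\le t-t_0}\pi_{a,k}(\chi_{a-k}+\epsilon)\,\bar\tau_{a-k,t-k}+C_\epsilon\sum_{k>t-t_0}\pi_{a,k}.$$

Let $z=1/\theta'\in(1,1/\theta)$ and $\Sigma_a=\sum_{t=t_0}^Tz^t\bar\tau_{a,t}$. Since $M(z)$ is finite, summation gives, entrywise,

$$\Sigma\le(1+C\epsilon)\,M(z)\operatorname{diag}(\chi+\epsilon)\,\Sigma+C_\epsilon' ,$$

with $C_\epsilon'$ independent of $T$. By (11), the nonnegative matrix on the right has spectral radius below one when $\epsilon$ is small. So $\Sigma$ is bounded uniformly in $T$. It follows that $\bar\tau_{a,t}$ and $\bar e_{a,t}$ are $O((\theta')^t)$.

By (P), the algorithm has the claimed error. Comparing with part (a) gives $\limsup_t\mathsf{err}_t^{1/t}\le\theta$.

### C.4 Proof of Part (c): The Exponent of the Lower Bound

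The even part of $b_a$ equals

$$\frac1{m_a}\Big(\frac1{h_a(1+\zeta\lambda^2)}-1\Big),\tag{22}$$

which is nonzero. As some $\chi_a$ is positive, $\chi_aM(z)_{aa}\to\infty$ as $z\to\infty$. Hence $\theta>0$.

We next show that the four entries of $M$ have the same radius of convergence. For $j\in\{0,1\}$, let $\Omega_{a,j}(t)$ be the minimum of $\int\lambda^{2j}P^2\,d\mu_a$ over even real polynomials $P$ of degree at most $2t$ with $P(\mathrm i/\sqrt\zeta)=1$.

Up to an additive constant, the part of $b_a$ with parity $j$ is a nonzero multiple of $\lambda^j/(1+\zeta\lambda^2)$. Its errors under polynomial approximation of that parity are proportional to $\lambda^jP/(1+\zeta\lambda^2)$, with $P$ as above. So the tail $\sum_{l\ge t}b_{a,2l+j}^2$ is within constant factors of $\Omega_{a,j}(t)$ for $t\ge1$. Moreover,

$$\Omega_{1,1}(t)=\delta\,\Omega_{2,1}(t),\qquad \Omega_{a,1}(t)\le C\,\Omega_{a,0}(t),\qquad \Omega_{a,0}(t+1)\le C\,\Omega_{a,1}(t).$$

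The last inequality follows on replacing $P$ by $-\zeta\lambda^2P$. The four tails thus have the same exponential decay rate, and the radii agree.

Take $z>z'>1/\theta$. If $M(z')$ is finite, then $\operatorname{spr}(\operatorname{diag}(\chi)M(z'))\ge1$ and $M(z)\ge(z/z')M(z')$. Otherwise all entries of $M(z)$ are infinite. In both cases, truncating the series at a large $k_0$ gives a matrix $M^\circ$ with

$$\varrho:=\operatorname{spr}(\operatorname{diag}(\chi)M^\circ)>1.$$

Let $v\ge0$ be a corresponding Perron eigenvector. If $v_a>0$, then $\chi_a>0$, and hence $\xi_a>0$. Since $\mathcal E_a'(0)=\chi_a$, we can choose $c>0$ so small that

$$cv_az^{k_0}\le\xi_a^2,\qquad \mathcal E_a(\tau)\ge\chi_a\tau/\varrho\quad\text{for }0\le\tau\le c(M^\circ v)_a .$$

We claim that $e_{a,t}\ge cv_az^{-t}$ for all $t\ge-k_0$. The first condition gives this for $t<0$. If it holds before time $t$, then $\tau_{a,t}\ge cz^{-t}(M^\circ v)_a$. Monotonicity of $\mathcal E_a$ and the second condition give it at time $t$.

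Finally, $\mathsf{err}_t\ge e_{1,t}+m_1^2\pi_{1,1}e_{2,t-1}$, where $m_1^2\pi_{1,1}>0$. Since $v\ne0$, we get $\mathsf{err}_t\ge c'z^{-t}$. Letting $z\downarrow1/\theta$ gives $\liminf_t\mathsf{err}_t^{1/t}\ge\theta$, which completes the proof of Theorem 1. ∎

## D Computations for the Examples

**Ridge regression.** Here $\beta=(1/\kappa,1)$, $\phi_1=0$ and $\phi_2=-h_2y$. So $\xi_1=0$, $\xi_2^2=\delta h_2^2\mathbb EY^2$, and $e_{a,t}=0$ for $t\ge0$. Thus $\mathsf{err}_t=m_1^2\xi_2^2\sum b_{2,k}^2$, with the sum over odd $k>t$. The odd part of $-m_1h_2b_2$ is $\lambda/(\kappa+\lambda^2)$, which gives the formula.

**Equations (12) and (14).** If only $\chi_a$ is nonzero, the spectral radius in (11) is $\chi_aM(z)_{aa}$. Then (12) follows from (22) and the equality of the radii of convergence.

For (14), expand $1/(1-\mathrm i\sqrt\zeta\lambda)=\sum_kq_kp_{a,k}$. The even part of this function is $1/(1+\zeta\lambda^2)$, so $q_0=h_a$. The square-summable solution of the three-term recurrence is $q_k=\sqrt c\,h_a(\mathrm i\sqrt{\theta_0})^k$ for $k\ge1$, where $\theta_0=\zeta(1-\theta_0)^2$. Equation (12) becomes $(c\chi_a/m_a^2)\sum_{j\ge1}(\theta_0/\theta)^{2j}=1$, which is (14).

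**Equation (13).** The recurrence coefficients are $(\sqrt\delta,1,\sqrt\delta,\dots)$ for $\mu_1$ and $(1,\sqrt\delta,1,\dots)$ for $\mu_2$. Their continued fractions give $h_1=1/(1+\delta\zeta h_2)$ and $h_2=1/(1+\zeta h_1)$. Hence $\alpha=(\delta m_2,m_1)$.

On $\mathcal H$, write $J=D-D^*$, where $D$ raises the polynomial degree by one. Then $\|DV\|^2=\delta\|V_1\|^2+\|V_2\|^2$ and $D^*mD=\alpha$. For $V\in\mathcal R$, the series $V'=\sum_{k\ge0}(mD)^kV$ converges, because $\delta m_1^2m_2^2=(1-h_1)(1-h_2)<1$. It satisfies $V'=V+mDV'$ and $(J+\alpha)V'=DV'$. By (5), $BV=DV'$, so $B_kV=D(mD)^{k-1}V$. Consequently,

$$M(z)=\sum_{k\ge1}z^kN(m^2N)^{k-1},\qquad N=\begin{pmatrix}0&1\\ \delta&0\end{pmatrix}.$$

Expanding $\sum_l(z(\chi+m^2)N)^l$ and grouping by the number of factors $\chi$ shows that this nonnegative series converges exactly when the condition in (11) holds. Thus $\theta=\operatorname{spr}((\chi+m^2)N)$. Since $\chi_a+m_a^2=\mathbb E\{g_a'(R_a)^2\}$, this is (13).
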